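# The Sharp Radius of Attraction and Exponentially Many Traps of the Generalized Power Method for Joint Community Detection and Group Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Cheng and So proved that a *Generalized Power Method* (GPM) recovers communities and group elements in the stochastic group block model, given a separation condition and a sufficiently accurate initial point. This paper determines how far the requirement on the initial point can be relaxed. We work in their regime: logarithmic degrees, a fixed number $K\ge2$ of communities of size $m=n/K$, and the group $\mathcal O(d)$ or $\mathcal{SO}(d)$, with $d\ge2$ fixed. With high probability, whenever the separation condition holds, the squared radius of attraction of the ground truth is $2m\big(1-\Theta(1/\sqrt{\log n})\big)$. Moreover, at every signal strength in this regime, GPM has exponentially many traps with high probability. Each contains a ball of radius $\sqrt n(\log n)^{-2/5}$, and for $K=2$ the iterates in a trap misclassify asymptotically half of the agents forever. The traps come from bisections of a sparse random graph in which all but $n(\log n)^{-4/5}$ vertices have a margin of order $\sqrt{\log n}$.

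**Keywords:** community detection, group synchronization, Generalized Power Method, basin of attraction, friendly bisections, second moment method

## 1 Introduction

In joint community detection and group synchronization, each of $n$ agents has a hidden community and a hidden orthogonal matrix. An edge inside a community reveals the relative transformation of its endpoints, and an edge between communities carries a uniformly random outlier. Fan, Khoo and Zhao introduced the model and studied semidefinite and spectral estimators [2, 3]. The information limit for finite groups was found in [4].

Chen, Cheng and So [1] attacked the non-convex formulation directly. Their GPM alternates multiplication by the observation matrix with projection onto the feasible set. It converges linearly if the ground truth is well separated and the initial squared error is at most $m/\rho^2$. In the parameter region of their Theorem 2 one has $\rho^2>8$, and $\rho$ is unbounded over that region. The squared diameter of the feasible set is also of order $m$, so one may ask whether any condition on the initial point is needed.

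There are reasons to suspect that none is. If the observation is replaced by its low-rank signal, one step reaches the truth unless the overlap with the truth is exactly singular or exactly tied between two matchings of the labels. The noise is smaller than the signal by a factor of order $\sqrt{\log n}$. The projected power method for the plain block model succeeds from random starts in experiments [5]. Continuous relaxations of two-community clustering have benign landscapes [6], and randomly initialized GPM has been shown to converge in a Gaussian model of $\mathcal O(3)$ synchronization [7]. We show that the noise nevertheless turns both kinds of degenerate overlap into traps that the iterates never leave.

The closest earlier work concerns bisections in which vertices prefer their own side [9]. Building on the moment computations of Gamarnik and Li [10], Dandi, Gamarnik and Zdeborová [11] found the optimal margin at large constant degree, allowing $\varepsilon n$ exceptional vertices. Minzer, Sah and Sawhney [12] found it in $G(n,1/2)$ with no exceptions. Both proofs rely on numerical optimization. Sellke [13] used such *gapped* states as bottlenecks for spin glass dynamics, and we borrow the idea that a margin confines local dynamics. In a different regime, Coja-Oghlan et al. [8] studied uninformative posterior modes in a disassortative block model of bounded degree.

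These results do not provide a trap for GPM. Exceptional agents forming a fraction $\varepsilon$ can shift a typical score by about $\varepsilon\log n$, while the margin is of order $\sqrt{\log n}$. We therefore need $\varepsilon$ below the scale $1/\sqrt{\log n}$. The margin must also account for the outliers, and it must survive the continuous motion of the group elements.

### 1.1 Contributions

All results are for logarithmic degrees and fixed $K,d\ge2$, and hold with high probability.

- Under the separation condition of [1], GPM converges from every point with squared error at most $2m(1-C/\sqrt{\log n})$. It fails from some point with squared error at most $2m(1-c/\sqrt{\log n})$. The leading constant $2$ does not depend on any model parameter.
- At every signal strength there are $e^{\Omega(n)}$ well-separated traps in which the communities stay evenly mixed in pairs.
- We construct gapped bisections of a two-block weighted random graph with at most $n(\log n)^{-4/5}$ exceptions. Unlike [11, 12], we do not find the best margin. The Gaussian inequality behind the construction needs only a few evaluations of standard functions.

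### 1.2 Organization

Section 2 collects deterministic facts, and Section 3 defines the model and the radius of attraction. Section 4 constructs the traps. Section 5 states the three theorems and proves the two about GPM. Section 6 proves the theorem on bisections, and Section 7 discusses what remains open. Supporting proofs are in the Appendix.

### 1.3 Notations

Put $L=\log n$ and $\xi=L^{-2/5}$. For a matrix made of $d\times d$ blocks, $M_i$ is the $i$-th block row and $M_{il}$ is a block. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Positive constants $c,C$ depend only on the fixed parameters and may change between lines. We take $n$ large, and "w.h.p." means with probability $1-o(1)$.

## 2 Preliminaries

**The feasible set.** Let $\mathcal X$ be the set of $d\times Kd$ block rows with exactly one nonzero block, which lies in $\mathcal O(d)$. The position of that block is the *label* of the row. The feasible set $\mathcal F\subset\mathcal X^n$ consists of the matrices that use each label $m$ times. Its elements have equal norms, so the projection onto it is

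$$\Pi_{\mathcal F}(M)=\operatorname*{argmax}_{W\in\mathcal F}\langle M,W\rangle .$$

**Lemma 1.** *Let $U\in\mathcal F$ and $W\in\Pi_{\mathcal F}(M)$. The agents can be partitioned into groups, each satisfying $\sum_{i\in\text{group}}\langle M_i,W_i-U_i\rangle\ge0$. Each group is either one agent with the same label in $U$ and $W$, or at most $K$ agents all of whom change label.*

*Proof.* For each agent that changes label, draw an arc from its label in $U$ to its label in $W$. In-degrees equal out-degrees, so the arcs split into simple cycles. Take these cycles and the remaining singletons as groups. Resetting $W$ to $U$ on one group preserves feasibility, so it cannot increase $\langle M,W\rangle$. ∎

**Orthogonal matrices.** For $Y,Q\in\mathcal O(d)$,

$$\langle Q,Q-Y\rangle=\tfrac12\|Y-Q\|_F^2,\qquad (Y-Q)Q^\top+Q(Y-Q)^\top=-(Y-Q)(Y-Q)^\top. \tag{1}$$

For $O\in\mathcal O(d)$ and a unit vector $v$,

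$$\det O=-1\ \Rightarrow\ \|I-O\|_F\ge2,\qquad \det O=1\ \Rightarrow\ v^\top(I-O)v\le\tfrac12\operatorname{tr}(I-O). \tag{2}$$

In the first case $-1$ is an eigenvalue of $O$. In the second, the nonzero eigenvalues of $I-\frac12(O+O^\top)\succeq0$ have even multiplicity.

## 3 Problem formulation

### 3.1 The probabilistic model

Fix $\alpha,\beta>0$, integers $K,d\ge2$, and $\mathcal G\in\{\mathcal O(d),\mathcal{SO}(d)\}$. Let $p=\alpha L/n$ and $q=\beta L/n$. The communities $\mathcal I_1,\dots,\mathcal I_K$ have size $m$, and agent $i$ carries $R_i^*\in\mathcal G$. The observation $A$ is a symmetric block matrix with $A_{ii}=I$, generated independently over pairs $i<j$:

- Inside a community, $\{i,j\}$ is an edge with probability $p$, and then $A_{ij}=R_i^*R_j^{*\top}$.
- Between communities, it is an edge with probability $q$, and then $A_{ij}$ is Haar distributed on $\mathcal G$.
- On non-edges, $A_{ij}=0$.

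The ground truth $V^*\in\mathcal F$ has $V^*_{ik}=R_i^*$ for $i\in\mathcal I_k$.

Replacing $A_{ij}$ by $R_i^{*\top}A_{ij}R_j^*$ and $V_i$ by $R_i^{*\top}V_i$ preserves $\mathcal F$, all distances and the law of the outliers. In all constructions and proofs we therefore take $R_i^*=I$. Write $E=A-pV^*V^{*\top}$.

**Proposition 1.** *W.h.p., $\|E\|\le C\sqrt L$ and all degrees are at most $CL$. For each $\eta>0$ there is $\delta>0$ such that w.h.p. every set $S$ of at most $2\delta n/\sqrt L$ agents spans at most $\eta\sqrt L\,|S|$ edges.*

### 3.2 The radius of attraction

A *trajectory* of GPM is a sequence in $\mathcal F$ with $V^{t+1}\in\Pi_{\mathcal F}(AV^t)$. Ties may be broken arbitrarily. Let $\mathcal P_K$ be the group of block permutation matrices with nonzero blocks in $\mathcal O(d)$. Right multiplication by $\mathcal P_K$ maps trajectories to trajectories. The error used in the convergence analysis of [1] is

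$$\epsilon(V)=\min_{Q\in\mathcal P_K}\|V-V^*Q\|_F .$$

**Definition 1.** The *radius of attraction* $r(A)$ is the infimum of $\epsilon(V^0)$ over all trajectories with $\epsilon(V^t)\not\to0$.

Condition (i) of [1, Theorem 1] is the following separation property, for a constant $\chi>0$:

$$\|(AV^*)_{ik}\|_*-\|(AV^*)_{il}\|_*\ge\chi mp\qquad\text{for all }k,\ i\in\mathcal I_k,\ l\ne k. \tag{S}$$

Theorem 2 of [1] gives a parameter region for (S). We use (S) only as a hypothesis.

## 4 A construction of traps

Consider symmetric weights $w_{ij}$ on $\mathcal I_1\cup\mathcal I_2$, equal to zero on the diagonal and on non-edges. For a sign vector $\sigma$, let $\mathcal I_k^\pm=\{i\in\mathcal I_k:\sigma_i=\pm1\}$. Call $\sigma$ a *bisection* if $\sum_i\sigma_i=0$ and $|\mathcal I_k^+|,|\mathcal I_k^-|$ differ by at most one for $k=1,2$.

**Definition 2.** An agent $i\in\mathcal I_k$ is *$h$-secure* if

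$$\mu_i:=\sigma_i\sum_jw_{ij}\sigma_j\ge h\sqrt L\qquad\text{and}\qquad\Big|\sum_{j\in\mathcal I_{3-k}^s}w_{ij}\Big|\le L^{11/20}\quad(s=\pm).$$

A bisection is *$h$-gapped* if all but $n\xi^2$ agents are $h$-secure. It is *$h$-aligned* if $\sum_{i\in\mathcal I_1^s,\,j\in\mathcal I_2^s}w_{ij}\ge hn\sqrt L$ for $s=\pm$.

The traps will be neighborhoods of two kinds of compact sets $\mathcal M\subset\mathcal F$.

**Reflection families.** Give weight $1$ to edges inside communities and $0$ to outliers, and let $\sigma$ be $h$-gapped. The family $\mathcal M$ consists of the matrices with the true labels and the following nonzero blocks:

- $Q$ on $\mathcal I_1^+$ and $(I-2vv^\top)Q$ on $\mathcal I_1^-$, for some $Q\in\mathcal O(d)$ and some unit vector $v$;
- an arbitrary constant $Q_k\in\mathcal O(d)$ on each $\mathcal I_k$ with $k\ge2$.

**Mixed families.** Pair the communities as $(1,2),(3,4),\dots$, and write $k'$ for the partner of $k$. Set $w_{ij}=\operatorname{tr}(A_{ij})/d$ for $i\ne j$, and let $\sigma$ consist of a bisection of each pair. In the pair $(2a-1,2a)$, give agent $i$ the label $2a-1$ if $\sigma_i=1$ and the label $2a$ otherwise. If $K$ is odd, the last community keeps label $K$.

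Let the *piece* $\mathcal I_{kl}$ be the set of agents in $\mathcal I_k$ with label $l$. The family $\mathcal M$ consists of the matrices with these labels whose block is a constant $Q_{kl}\in\mathcal O(d)$ on each piece. Let $U_\sigma$ be the member with all $Q_{kl}=I$. It gives every agent its true group element.

For a label $l$ shared by $k$ and $k'$, and for $i\in\mathcal I_k$, let $S_{il}=\sum_{j\in\mathcal I_{k'l}}A_{ij}$. Taking $k<k'$, and summing over shared labels in the last expression, define

$$S_l=\sum_{i\in\mathcal I_{kl}}S_{il},\qquad T_l=\frac{\operatorname{tr}S_l}{d},\qquad \operatorname{mis}(U)^2=\sum_l\|Q_{kl}-Q_{k'l}\|_F^2 .$$

We call $\sigma$ *admissible* if:

1. it is $h$-gapped and $h$-aligned on each pair;
2. all but $n\xi^2$ paired agents have $\|S_{il}-\frac1d\operatorname{tr}(S_{il})I\|_F\le L^{11/20}$ for both labels $l$ of their pair;
3. $\|S_l-T_lI\|_F\le n$ for every shared label $l$.

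Only admissible $\sigma$ are used to form mixed families.

## 5 Main result

### 5.1 Statement of the main result

Theorems 1 and 2 concern the model of Section 3.1, with arbitrary fixed $\alpha,\beta>0$ and $K,d\ge2$.

**Theorem 1 (Radius of attraction).** *Fix $\chi>0$. There are constants $c,C>0$ such that w.h.p. the following hold.*

*(a) If (S) holds and $\epsilon(V^0)^2\le2m(1-C/\sqrt L)$, then every trajectory from $V^0$ satisfies $\epsilon(V^{t+1})\le\frac12\epsilon(V^t)$ for all $t\ge1$.*

*(b) There is $V^0\in\mathcal F$ with $\epsilon(V^0)^2\le2m(1-c/\sqrt L)$ such that every trajectory from $V^0$ satisfies $\epsilon(V^t)^2=(2+o(1))m$, uniformly in $t\ge0$.*

*In particular, if (S) holds, then $r(A)^2=2m\big(1-\Theta(1/\sqrt{\log n})\big)$.*

**Theorem 2 (Traps).** *There are constants $c,C>0$ such that w.h.p. there are at least $e^{cn}$ points $U_\sigma$, as in Section 4, with the following properties.*

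*(a) The labels of any two differ on at least $cn$ agents, under every permutation of the labels.*

*(b) If $V^0\in\mathcal F$ and $\|V^0-U_\sigma\|_F\le\sqrt n\,L^{-2/5}$, then along every trajectory and at every time $t$, the labels of $V^t$ and $U_\sigma$ differ on at most $CnL^{-4/5}$ agents.*

*Each such iterate misclassifies at least $\lfloor K/2\rfloor m-o(n)$ agents, under every permutation of the labels.*

**Remark 1.** For $\mathcal{SO}(d)$, the algorithm of [1] ends by multiplying each block by its determinant. This repairs neither failure. It does not change labels. In the example for Theorem 1(b), it leaves most blocks on the two halves of $\mathcal I_1$ near $\pm Q$ and $\pm(I-2vv^\top)Q$, which are at distance at least $2$.

Both failures rest on the next result.

**Theorem 3 (Gapped bisections).** *Let $\zeta$ be a fixed law on $[-1,1]$ with mean zero. In the random graph on $\mathcal I_1\cup\mathcal I_2$, give weight $1$ to edges inside communities and independent $\zeta$-distributed weights to edges between them. There are $h,c>0$ such that w.h.p. at least $e^{cn}$ bisections are $h$-gapped. If $\zeta\neq\delta_0$, they can also be required to be $h$-aligned.*

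### 5.2 Proof of Theorem 1

We work on the events of Proposition 1 and Theorem 3.

#### Convergence inside the radius

Let $V\in\mathcal F$ and $W\in\Pi_{\mathcal F}(AV)$, and suppose $u:=\epsilon(V)^2/(2m)<1$. After right multiplication by an element of $\mathcal P_K$, we have $\epsilon(V)=\|V-V^*\|_F$.

Put $Z=V^{*\top}V/m$. Optimality of the alignment makes each $Z_{kk}$ symmetric, with $0\preceq Z_{kk}\preceq I$. The numbers $u_k=d-\operatorname{tr}Z_{kk}$ sum to $u$, so $Z_{kk}\succeq(1-u)I$. At least $(1-u_l/d)m$ agents of $\mathcal I_l$ have label $l$, so at most $u_lm/d$ other agents do. Hence

$$\sum_{k\ne l}\|Z_{kl}\|_*\le u_l\quad\text{for each }l,\qquad \|Z-I\|_F\le2u .$$

For $i\in\mathcal I_k$ and $X\in\mathcal X$ it follows that

$$\langle Z_k,V_i^*-X\rangle\ge\frac{1-u}{2d}\|V_i^*-X\|_F^2 .$$

Indeed, if $X$ has label $k$ and block $Y$, the left side equals $\frac12\operatorname{tr}\big((I-Y)^\top Z_{kk}(I-Y)\big)$. If $X$ has label $l\neq k$, the left side is at least $d-u_k-u_l$, and $\|V_i^*-X\|_F^2=2d$.

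Now use $AV=pmV^*Z+EV$ and $\langle AV,W-V^*\rangle\ge0$ to obtain

$$\epsilon(W)\le\frac{2d\,\|EV\|_F}{pm(1-u)}\le\frac{C_1\sqrt n}{(1-u)\sqrt L}. \tag{3}$$

The remaining step is a local contraction of the kind proved in [1, 5]. For $i\in\mathcal I_k$, the block $(AV^*)_{ik}$ is a multiple of $I$, and (S) makes this multiple at least $\chi mp/d$. So (S) and (1) give $\langle(AV^*)_i,V_i^*-X\rangle\ge\frac{\chi mp}{2d}\|V_i^*-X\|_F^2$ for all $X\in\mathcal X$. Since $\|A(V-V^*)\|_F\le\|E\|\epsilon(V)+pm^{3/2}\|Z-I\|_F$, optimality of $W$ yields

$$\epsilon(W)\le\frac{2d}{\chi mp}\|A(V-V^*)\|_F\le C_2\Big(\frac1{\sqrt L}+\frac{\epsilon(V)}{\sqrt n}\Big)\epsilon(V). \tag{4}$$

We may assume $C_2\ge\sqrt K$. With $C=4C_1C_2$, inequality (3) gives $\epsilon(V^1)\le\sqrt n/(4C_2)$. From then on, (4) halves the error at each step. This proves (a).

#### Confinement near a family

Let $\mathcal M$ be a reflection family or a mixed family. The signal term of $A$ could amplify a small displacement from $\mathcal M$. The next lemma shows that, measured from the nearest point of $\mathcal M$, this effect is of second order.

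**Lemma 2.** *Let $\tilde V\in\mathcal F$ have the labels of $\mathcal M$, and let $U$ be a nearest point of $\mathcal M$. Then $\|V^{*\top}(\tilde V-U)\|_F\le C\|\tilde V-U\|_F^2$.*

Call $U$ *firm* if it lies in a reflection family, or lies in a mixed family and has $\operatorname{mis}(U)\le L^{-1/10}$.

**Proposition 2.** *There are $\kappa,C>0$ such that, for every firm $U$, all but $Cn\xi^2$ agents $i$ satisfy*

$$\langle(AU)_i,U_i-X\rangle\ge\kappa\sqrt L\,\|U_i-X\|_F\quad\text{for all }X\in\mathcal X\text{ with }\|U_i-X\|_F>\xi. \tag{5}$$

We follow a trajectory by a moving point of $\mathcal M$. Suppose $V^0$ differs in $s_0$ rows from a matrix $\tilde V^0\in\mathcal F$ that has the labels of $\mathcal M$ and lies within $\xi\sqrt n$ of $\mathcal M$.

Given $\tilde V^t$, let $U^t$ be a nearest point of $\mathcal M$. Form $\tilde V^{t+1}$ from $V^{t+1}$ by resetting to $U_i^t$ every row farther than $\xi$ from $U_i^t$. Let $s_{t+1}$ be the number of reset rows. By construction, every $\tilde V^t$ has the labels of $\mathcal M$, and

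$$\|\tilde V^{t+1}-U^t\|_F\le\xi\sqrt n,\qquad\|\tilde V^t-U^t\|_F\le\xi\sqrt n,\qquad\|U^{t+1}-U^t\|_F\le2\xi\sqrt n. \tag{6}$$

**Proposition 3.** *There are $\delta,C_0>0$ such that, if $U^t$ is firm and $s_t\le\delta n/\sqrt L$, then $s_{t+1}\le\frac12s_t+C_0n\xi^2$.*

*Proof of Theorem 1(b).* Theorem 3 with $\zeta=\delta_0$ provides a reflection family. Let $\tilde V^0$ be a member with $Q=I$ and all $Q_k=I$. Obtain $V^0$ by changing $s_0=\lfloor\delta n/\sqrt L\rfloor$ of the reflected blocks to $I$. Then

$$\epsilon(V^0)^2\le4(\lceil m/2\rceil-s_0)\le2m(1-c/\sqrt L).$$

Every $U^t$ is firm, so Proposition 3 gives $s_t\le\delta n/\sqrt L$ for all $t$. By (6), $\|V^t-U^t\|_F=o(\sqrt n)$ uniformly in $t$.

For $U\in\mathcal M$, the matrix $V^{*\top}U/m$ is block diagonal. Its first block has nuclear norm $d-1+O(1/m)$, and the others have nuclear norm $d$. Thus $\epsilon(U)^2=2m+O(1)$, and (b) follows. ∎

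### 5.3 Proof of Theorem 2

**Lemma 3.** *For suitable $h,c>0$, w.h.p. there are at least $e^{cn}$ admissible $\sigma$.*

A Hamming ball of radius $c'n$ contains $e^{O(c'\log(1/c'))n}$ labelings. Greedy selection therefore gives (a), after decreasing $c$.

For (b), the danger is that two pieces sharing a label slowly rotate apart and destroy the margins. Alignment prevents this. Edges inside communities contribute a constant to $\langle U,AU\rangle$ on $\mathcal M$, and outliers contribute $2\sum_l\langle S_l,Q_{kl}Q_{k'l}^\top\rangle$. By admissibility there is a number $f_0$ such that

$$\langle U,AU\rangle=f_0-\sum_lT_l\|Q_{kl}-Q_{k'l}\|_F^2+O(n),\qquad hn\sqrt L\le T_l\le CnL. \tag{7}$$

Suppose $V,W\in\mathcal F$ lie within $O(\xi\sqrt n)$ of $U\in\mathcal M$. For $i\in\mathcal I_k$, row $i$ of $V^*V^{*\top}U$ has blocks $|\mathcal I_{kl}|Q_{kl}$. Its inner product with $V_i-U_i$ is $O(m\|V_i-U_i\|_F^2)$. This follows from (1) if the labels agree, and is immediate otherwise. Hence

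$$|\langle AU,V-U\rangle|\le C\sqrt{nL}\,\|V-U\|_F+CL\|V-U\|_F^2=O(nL^{1/5}),$$

and likewise for $W$. Since $\|A\|\le CL$,

$$\langle W,AV\rangle=\langle U,AU\rangle+O(nL^{1/5}). \tag{8}$$

Form $\tilde V^0$ by resetting to $U_\sigma$ the rows of $V^0$ whose labels differ from those of $U_\sigma$. Then $s_0\le n\xi^2$ and $\operatorname{mis}(U^0)=O(\xi)$. We may assume $C_0\ge1$. We prove by induction that $U^t$ is firm and $s_t\le2C_0n\xi^2$.

Assume this up to time $t$. Proposition 3 gives the bound on $s_{t+1}$. By (6), equation (8) then applies to $(V^{j+1},V^j,U^j)$ for every $j\le t$. The sequence $\langle V^{j+1},AV^j\rangle$ is nondecreasing, because $V^{j+2}$ maximizes $\langle\cdot,AV^{j+1}\rangle$ and $A$ is symmetric. Therefore

$$\langle U^t,AU^t\rangle\ge\langle U^0,AU^0\rangle-O(nL^{1/5})\ge f_0-O(nL^{1/5}),$$

with constants independent of $t$. By (7), $\operatorname{mis}(U^t)=O(L^{-3/20})$. By (6),

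$$\operatorname{mis}(U^{t+1})\le\operatorname{mis}(U^t)+O(\xi)\le L^{-1/10}.$$

This closes the induction and proves (b). Finally, under any permutation of labels, $U_\sigma$ misclassifies at least $\lfloor m/2\rfloor$ agents of each paired community. ∎

## 6 Existence of gapped bisections

We first obtain bisections with no margin violations in a Poisson multigraph, with probability $e^{-O(n/L)}$. A coupling then transfers them to a typical graph.

Assume for now that $4\mid m$. Round the weights toward zero to multiples of $1/L$. The rounded law $\zeta'$ has $O(L)$ atoms and mean $O(1/L)$. Put $p'=-\log(1-p)$ and $q'=-\log(1-q)$. Independently for each ordered pair $(i,j)$, including $i=j$, place:

- $\mathrm{Poisson}(p'/2)$ arcs of weight $1$, if $i,j$ are in the same community;
- $\mathrm{Poisson}(q'\zeta'(w)/2)$ arcs of each weight $w$, otherwise.

Let $\Delta=mp'+mq'\,\mathbb E_{\zeta'}w^2=\Theta(L)$. For a bisection $\sigma$, let $X_i(\sigma)$ be the sum of $w\sigma_i\sigma_j/\sqrt\Delta$ over all arc ends at $i$, where $j$ is the other endpoint. Let $Y_i^+$ and $Y_i^-$ be the total weights from $i$ to agents of the other community with the same and the opposite sign.

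Call $\sigma$ *typical* if at most $8n/L$ agents have $\max_\pm|Y_i^\pm|>\frac12L^{11/20}$. When $\zeta\ne\delta_0$, we also require $\sum_{i\in\mathcal I_1^s}Y_i^+\ge c_0n\sqrt L$ for $s=\pm$, where $c_0>0$ is a small constant.

For $f:\mathbb R\to[0,1]$ and $\rho\in[-1,1]$, put $F(x)=f(x_1)f(x_2)$ and $\Sigma_\rho=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$. With $g\sim N(0,1)$ and $g_\rho\sim N(0,\Sigma_\rho)$, define

$$\gamma_f=\sup_{t\in\mathbb R}\Big\{-\frac{t^2}2+\log\mathbb Ef(g+t)\Big\},\qquad \Gamma_f(\rho)=\sup_{a\in\mathbb R^2}\Big\{-\frac{a^\top\Sigma_\rho a}2+\log\mathbb EF(g_\rho+\Sigma_\rho a)\Big\}.$$

Note that $\Gamma_f(0)=2\gamma_f$.

**Lemma 4.** *There are $h_0>0$, $b\in[0.5,0.515]$, and a smooth nondecreasing $f$ equal to $0$ on $(-\infty,h_0]$ and to $1$ on $[2h_0,\infty)$, such that $\gamma_f>-\frac12$ and*

$$\Gamma_f(\rho)\le\bar\Gamma(\rho):=2\gamma_f+b\rho-0.015\rho^2+\rho^4/12\qquad(-1\le\rho\le1).$$

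With this $f$, let $\mathcal Z=\sum_{\sigma\text{ typical}}\prod_if(X_i(\sigma))$.

**Proposition 4.** *If $c_0$ is small enough, then*

$$\mathbb E\mathcal Z\ge e^{2m(\log2+\gamma_f)-Cn/L},\qquad\mathbb E\mathcal Z^2\le e^{4m(\log2+\gamma_f)+Cn/L}.$$

The next lemma uses Marton's sequential coupling [14]. We need to control the changes at each vertex, since the total number of changes alone would allow order $n/\sqrt L$ exceptional agents.

**Lemma 5.** *Let $G$ be a random weighted graph on at most $n$ vertices. Suppose its pairs are independent, take finitely many values, and are edges with probability $O(L/n)$. Let $\mathcal A$ be an event of probability at least $e^{-O(n/L)}$, and fix $\eta>0$. Then $G$ can be coupled with a graph $G'\in\mathcal A$ so that, in expectation, they differ on $O(n)$ pairs and only $O(n/L)$ vertices meet $\eta\sqrt L$ or more of these pairs.*

*Proof of Theorem 3.* The Paley–Zygmund inequality and Proposition 4 give $\mathcal Z\ge e^{m/3}$ with probability at least $e^{-Cn/L}$. Since $f\le1$, on this event at least $e^{m/3}$ typical bisections have $X_i(\sigma)>h_0$ for every $i$. Call such a multigraph *successful*.

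Delete all loops and keep one uniformly chosen arc on each occupied unordered pair. The result has the law of our graph with rounded weights. The number $N$ of deleted arcs satisfies $\mathbb Ee^N=e^{O(L^2)}$, since each pair contributes a factor $1+O(L^2/n^2)$ and the loops contribute $e^{O(L)}$. Let $\mathcal A$ be the set of graphs obtainable from a successful multigraph by at most $C'n/L$ deletions. For large $C'$, Markov's inequality gives $\Pr(\mathcal A)\ge e^{-O(n/L)}$.

Apply Lemma 5 and Markov's inequality. W.h.p. our graph differs from a member of $\mathcal A$ on at most $nL^{1/5}$ pairs, and at most $\frac12n\xi^2$ agents meet $\eta\sqrt L$ or more of them. Discard these agents and the $O(n/L)$ endpoints of deleted arcs.

Rounding changes each sum at an agent by $O(1)$, by the degree bound. So, at every remaining agent and for every $\sigma$, the sums in Definition 2 differ from their multigraph values by at most $2\eta\sqrt L+O(1)$. The alignment sums change by $O(nL^{1/5})$. Choosing $\eta$ and then $h$ small proves the theorem when $4\mid m$.

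For general $m$, set aside at most three agents per community and give them signs that complete a bisection. They affect only $O(L)$ other agents. ∎

## 7 Discussions and Conclusion

Under (S), the initialization condition of [1] can be relaxed to $\epsilon(V^0)\le(\sqrt2-\eta)\sqrt m$ for any fixed $\eta>0$, and the constant $\sqrt2$ cannot be increased. No choice of the constants $\alpha,\beta$ makes GPM converge from every initial point. An initial point can even carry all the true group elements and still leave the communities mixed forever.

Three questions remain open. Our traps depend on the observation, so they do not decide whether GPM succeeds from a random start. For $K\ge3$ they mix communities in pairs, and we do not know whether a trap can mix all $K$ evenly. We also have not identified the constant in the second-order term of $r(A)^2$.

## References

1. S. Chen, X. Cheng, A. M.-C. So. Non-convex joint community detection and group synchronization via generalized power method. arXiv:2112.14204.
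2. Y. Fan, Y. Khoo, Z. Zhao. Joint community detection and rotational synchronization via semidefinite programming. arXiv:2105.06031.
3. Y. Fan, Y. Khoo, Z. Zhao. A spectral method for joint community detection and orthogonal group synchronization. arXiv:2112.13199.
4. Y. Fan, Z. Zhao. Information limits of joint community detection and finite group synchronization. arXiv:2412.16387.
5. P. Wang, H. Liu, Z. Zhou, A. M.-C. So. Optimal non-convex exact recovery in stochastic block model via projected power method. ICML 2021; arXiv:2106.05644.
6. A. D. McRae, P. Abdalla, A. S. Bandeira, N. Boumal. Nonconvex landscapes for $\mathbf Z_2$ synchronization and graph clustering are benign near exact recovery thresholds. arXiv:2407.13407.
7. Global convergence of the randomly initialized generalized power method for O(3) synchronization under GOE noise. arXiv:2612.42054.
8. A. Coja-Oghlan, L. Krieg, J. C. Lawnik, O. Scheftelowitsch. Bad local minima exist in the stochastic block model. arXiv:2407.17851.
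9. A. Ferber, M. Kwan, B. Narayanan, A. Sah, M. Sawhney. Friendly bisections of random graphs. arXiv:2105.13337.
10. D. Gamarnik, Q. Li. On the max-cut of sparse random graphs. *Random Structures & Algorithms* 52 (2018).
11. Y. Dandi, D. Gamarnik, L. Zdeborová. Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality. arXiv:2305.03591.
12. D. Minzer, A. Sah, M. Sawhney. On perfectly friendly bisections of random graphs. arXiv:2305.03543.
13. M. Sellke. Exponentially slow mixing of the low temperature SK model. Preprint, 2025.
14. K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32 (1986).
15. A. S. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44 (2016).
16. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34 (1973).

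## Appendix A Proofs

### A.1 Proof of Proposition 1

We use [15, Corollary 3.12 and Remark 3.13]. Let a symmetric $N\times N$ matrix have independent centered entries bounded by $1$, with row variance sums at most $v$. Then its norm exceeds $C\sqrt v+t$ with probability at most $Ne^{-ct^2}$.

Haar matrices on $\mathcal G$ are centered because $d\ge2$. Apply the bound to the symmetric dilation of each of the $d^2$ triangular arrays $((E_{ij})_{ab})_{i<j}$, with $v=O(L)$ and $t=C\sqrt L$. The diagonal blocks contribute $O(1)$. The degree bound follows from Chernoff's inequality.

The probability that some set of size $s$ spans more than $\eta\sqrt L\,s$ edges is at most $[(en/s)u^{\eta\sqrt L}]^s$, where $u=Cs\sqrt L/(\eta n)$. For small $\delta$ we have $u\le\frac12$. The bracket is then $O(\sqrt L\,2^{-\eta\sqrt L})$, so the sum over $s\ge1$ is $o(1)$. ∎

### A.2 Proof of Lemma 2

Let $r=\|\tilde V-U\|_F$. Consider a set of agents on which $U$ has a freely chosen common block $Q$, and let $M$ be the sum of the block differences $\tilde V-U$ over this set. First-order optimality makes $MQ^\top$ symmetric. Then (1) gives $\|M\|_F\le r^2/2$.

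It remains to treat $\mathcal I_1$ in a reflection family. Put $P=I-2vv^\top$ and $P_\perp=I-vv^\top$. Write the sums of the block differences over $\mathcal I_1^\pm$ as $N_\pm Q$.

The family is invariant under multiplying all blocks on $\mathcal I_1$ by one orthogonal matrix, on either side. First-order optimality therefore makes both $N_++N_-P$ and $N_++PN_-$ symmetric. By (1) and its version for $Y^\top,Q^\top$, both are $O(r^2)$. Multiplying by $P_\perp$ gives

$$(N_++N_-)P_\perp=O(r^2),\qquad P_\perp(N_++N_-)=O(r^2).$$

Identity (1) also gives $v^\top N_+v=O(r^2)$ and $v^\top N_-v=-v^\top N_-Pv=O(r^2)$. Hence $N_++N_-=O(r^2)$. ∎

### A.3 Proof of Proposition 2

Since $\|EU\|_F^2\le CnL$, all but $Cn\xi^2$ agents satisfy

$$\|(EU)_i\|_F\le L^{9/10}. \tag{9}$$

Fix such an $i\in\mathcal I_k$. If its community is split, assume also that $i$ is secure and, in a mixed family, satisfies item 2 of admissibility. This excludes $O(n\xi^2)$ further agents.

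In each case below, $\langle(AU)_i,U_i\rangle\ge cL$. A label not used in $\mathcal I_k$ has score $O(L^{9/10})$ by (9), so (5) holds for such labels. It remains to consider $X$ with a label used in $\mathcal I_k$. Let $Y$ be its nonzero block.

*Unsplit community.* The relevant block of $AU$ is $DQ$, where $Q$ is the common block and $D=(1+o(1))pm$ by (9). The left side of (5) is $\frac D2\|Y-Q\|_F^2$. This suffices because $L\xi\gg\sqrt L$.

*Reflected community.* Let $R=U_{i1}$, and let $D$ be one plus the degree of $i$ in $\mathcal I_1$. Then

$$(AU)_{i1}=BR,\qquad B=DP_\perp+(1+\mu_i)vv^\top .$$

Since $P_\perp\ne0$, (9) gives $D=(1+o(1))pm$. With $O=YR^\top$, the left side of (5) is $\operatorname{tr}(B(I-O))$. By (2), it is at least $\frac D4\|Y-R\|_F^2$ if $\det O=1$. If $\det O=-1$, it is at least $\frac12h\sqrt L\|Y-R\|_F^2\ge h\sqrt L\|Y-R\|_F$.

*Mixed community.* For either label $l$ of the pair,

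$$(AU)_{il}=D_lQ_{kl}+S_{il}Q_{k'l},$$

where $D_l$ counts the members of $\mathcal I_{kl}$ that equal $i$ or are adjacent to $i$. We have $\|S_{il}\|_F=O(L^{11/20})$, so (9) gives $D_l=(\frac12+o(1))pm$. With $x=\|Y-Q_{kl}\|_F$,

$$\langle(AU)_{il},Q_{kl}-Y\rangle\ge\tfrac12D_lx^2-CL^{11/20}x. \tag{10}$$

For the agent's own label this proves (5), because $L\xi=L^{3/5}$. For the other label, the right side of (10) is at least $-CL^{1/10}$. Since $\operatorname{mis}(U)\le L^{-1/10}$, both labels satisfy

$$\langle(AU)_{il},Q_{kl}\rangle=dD_l+\operatorname{tr}S_{il}+O(L^{9/20}).$$

The value of $dD_l+\operatorname{tr}S_{il}$ at the agent's own label exceeds its value at the other label by $d(1+\mu_i)$. Changing label therefore loses at least $(1-o(1))dh\sqrt L$, while $\|U_i-X\|_F=\sqrt{2d}$.

In all cases $\kappa=\min\{1,h/2\}$ works. ∎

### A.4 Proof of Proposition 3

Write $V^t-U^t=x+y$, with $x=V^t-\tilde V^t$ and $y=\tilde V^t-U^t$. Let $J$ be the set of $s_t$ rows supporting $x$. Let $T$ be the set of agents with $\|(A(x+y))_i\|_F\ge\kappa\sqrt L$.

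By Lemma 2 and (6), each row of $pV^*V^{*\top}y$ has norm $O(L\xi^2)=o(\sqrt L)$. Also $\|Ey\|_F^2\le CLn\xi^2$. So at most $Cn\xi^2$ rows of $Ay$ have norm at least $\frac12\kappa\sqrt L$.

If $\|(Ax)_i\|_F\ge\frac12\kappa\sqrt L$, then $i$ has at least $\kappa'\sqrt L$ neighbors in $J$, where $\kappa'=\kappa/(5\sqrt d)$. Suppose $s_t\ge1$ and there are $\lceil s_t/(2K)\rceil$ such agents. Together with $J$ they form a set of at most $2s_t$ agents spanning at least $\kappa'\sqrt L\,s_t/(4K)$ edges. This contradicts Proposition 1 with $\eta=\kappa'/(9K)$, a choice that fixes $\delta$. Hence

$$|T|\le s_t/(2K)+Cn\xi^2 .$$

If an agent outside $T$ satisfies (5) for $U^t$ and its row is reset at time $t+1$, then $\langle(AV^t)_i,V_i^{t+1}-U_i^t\rangle<0$. Apply Lemma 1 to $U^t$ and $V^{t+1}$. A group containing a reset row consists entirely of reset rows. It must therefore contain an agent that lies in $T$ or violates (5). Thus $s_{t+1}\le K(|T|+Cn\xi^2)$. ∎

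### A.5 Proof of Lemma 3

Apply Theorem 3 to each pair of communities, with $\zeta$ the law of $\operatorname{tr}(R)/d$ for a Haar matrix $R$. This gives $e^{cn}$ vectors $\sigma$ satisfying item 1. The set of these vectors is determined by the graph and the traces.

Condition on that information. Haar measure on $\mathcal G$ is invariant under conjugation by $\mathcal O(d)$, so the conditional mean of an outlier $A_{ij}$ is $w_{ij}I$. The matrices $A_{ij}-w_{ij}I$, for $i<j$, are thus independent, bounded and centered.

Fix one $\sigma$. By the degree bound and Hoeffding's inequality, a given agent violates the bound in item 2 with probability at most $Ce^{-cL^{1/10}}$. Also $\mathbb E\|S_l-T_lI\|_F^2=O(nL)$. By Markov's inequality, $\sigma$ fails to be admissible with conditional probability $o(1)$, uniformly in $\sigma$. A second application shows that w.h.p. at least half of the vectors are admissible. ∎

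### A.6 Proof of Lemma 4

We first treat $f=\mathbf 1_{[0,\infty)}$ and write $\gamma_0,\Gamma_0$ for the corresponding quantities.

Let $R=\varphi/\Phi$. The maximizer $t_0$ in $\gamma_0$ solves $t_0=R(t_0)$. Evaluating both sides at $0.506$ and $0.507$ places $t_0$ between them. Hence $b_0:=2t_0^2\in(0.512,0.5141)$. Also $\gamma_0\ge-\frac18+\log\Phi(\frac12)>-0.494$.

*Step 1: the derivative.* Let $|\rho|<1$. Convolution preserves log-concavity [16], so the objective defining $\Gamma_0$ is strongly concave. This use of log-concavity also appears in [10, 12]. By symmetry the optimal shift $\Sigma_\rho a$ is $(t,t)$, with $t$ a smooth function of $\rho$, and

$$\Gamma_0(\rho)=-\frac{t^2}{1+\rho}+\log P,\qquad P=\Pr\big(g_\rho\in[-t,\infty)^2\big).$$

Put $x=t\sqrt{(1-\rho)/(1+\rho)}$. Then $\partial_tP=2\varphi(t)\Phi(x)$ and $\partial_\rho P=\varphi(t)\varphi(x)/\sqrt{1-\rho^2}$. Stationarity in $t$ reads $\varphi(t)\Phi(x)/P=x/\sqrt{1-\rho^2}$. So $x>0$ and

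$$\Gamma_0'(\rho)=\frac{x\,(x+R(x))}{1-\rho^2}. \tag{11}$$

*Step 2: monotonicity.* Put $\tau=t\sqrt{2/(1+\rho)}$, $\lambda=\sqrt{(1+\rho)/(1-\rho)}$ and $\psi=2\Phi-1$. In rotated coordinates the objective is

$$-\frac{\tau^2}2+\log\int_0^\infty\varphi(y-\tau)\,\psi(\lambda y)\,dy .$$

Its $\tau$-derivative is the mean of $y$ under the normalized integrand, minus $2\tau$. The function

$$\frac{u\psi'(u)}{\psi(u)}=\Big(\int_0^1e^{u^2(1-s^2)/2}ds\Big)^{-1}$$

decreases for $u>0$. Hence $\partial_\lambda\log\psi(\lambda y)$ decreases in $y$ and has nonpositive covariance with $y$. The mean of $y$ is therefore nonincreasing in $\lambda$. By strict concavity, the optimal $\tau$ is nonincreasing in $\rho$.

Since $x=\tau\sqrt{(1-\rho)/2}$, we get $x\le t_0\sqrt{1-\rho}$ for $\rho\ge0$, and the reverse inequality for $\rho\le0$. The function $x+R(x)$ is the mean of $N(x,1)$ conditioned to be positive, so it is positive and increasing. Integrating (11) on either side of $0$ yields

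$$\Gamma_0(\rho)-\Gamma_0(0)\le b_0\Psi(\rho),$$

where

$$\Psi(\rho)=\int_0^\rho\frac{ds}{(1+s)\sqrt{1-s}}=\sqrt2\Big(\operatorname{artanh}\sqrt{\tfrac12}-\operatorname{artanh}\sqrt{\tfrac{1-\rho}2}\Big).$$

*Step 3: a polynomial bound.* We claim that

$$\Gamma_0(\rho)-\Gamma_0(0)\le b_0\rho-0.016\rho^2+\rho^4/12\qquad(-1\le\rho\le1). \tag{12}$$

The function $\Psi'$ is log-convex, so $e(\rho):=(\Psi(\rho)-\rho)/\rho^2=\int_0^1(1-s)\Psi''(s\rho)\,ds$ is increasing. The closed form gives $\Psi(0.75)<0.725$ and $\Psi(0.9)<0.93$.

- For $-1<\rho\le0.75$, we have $b_0e(\rho)<-0.04b_0<-0.016$.
- For $0.75\le\rho\le0.9$, we have $b_0e(\rho)<0.04b_0<0.021<-0.016+\rho^2/12$.
- For $\rho\ge0.9$, dropping one factor of $F$ gives $\Gamma_0(\rho)\le\gamma_0$. The left side of (12) is then below $0.494$, and the right side exceeds $0.5$.

Finally, $\Gamma_0(-1)=-\infty$. This proves (12).

*Step 4: smoothing.* Take smooth nondecreasing $f$ rising from $0$ to $1$ on $[h_0,2h_0]$, and let $h_0\downarrow0$. Each coordinate of $g_\rho$ has a bounded density, so $e^{\Gamma_f}\to e^{\Gamma_0}$ uniformly on $[-1,1]$. In particular $\gamma_f\to\gamma_0$.

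For $|\rho|\le\frac12$, all maximizers lie in a fixed ball. On that ball the objectives converge with all derivatives in $(\rho,a)$, as one sees by differentiating the Gaussian density. The limit is strongly concave in $a$. The implicit function theorem then gives $\Gamma_f\to\Gamma_0$ in $C^2[-\frac12,\frac12]$.

Take $b=\Gamma_f'(0)$, which tends to $\Gamma_0'(0)=b_0$. For small $h_0$, the spare term $0.001\rho^2$ in (12) absorbs the error. This follows from $C^2$ convergence for $|\rho|\le\frac12$, and from uniform convergence of the exponentials elsewhere. ∎

### A.7 Proof of Proposition 4

#### Decoupling the arc ends

Fix one bisection or a pair of bisections, and classify agents by their community and their signs. The *type* $\tau$ of an arc records its tail class, head class and weight. There are $O(L)$ types of positive intensity, with independent counts $N_\tau\sim\mathrm{Poisson}(\Lambda_\tau)$.

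Each type has two *end types*, its tail and its head. The *profile* of an agent lists its numbers of arc ends of each end type. For an end type $j$ of $\tau$, let $\nu_j$ be $\Lambda_\tau$ divided by the size of the class containing that end.

Given numbers $\theta_\tau\ge-1$, put $\theta_j=\theta_\tau$. Under the law $P_\theta$, let all profile entries be independent $\mathrm{Poisson}(\nu_j(1+\theta_j))$ variables. Let $\mathcal B$ be the event that the two end types of each $\tau$ have the same total, again denoted $N_\tau$.

Given the totals, ends are placed independently and uniformly in their classes, both under $P_\theta$ and in the multigraph. Write $\pi(\Lambda;N)=e^{-\Lambda}\Lambda^N/N!$, and note that

$$\pi(\Lambda;N)\,\pi(\Lambda(1+\theta)^2;N)=e^{-\Lambda\theta^2}\pi(\Lambda(1+\theta);N)^2 .$$

So every array $\mathbf a\in\mathcal B$ of profiles satisfies

$$\Pr(\mathbf a)\prod_\tau\pi\big(\Lambda_\tau(1+\theta_\tau)^2;N_\tau\big)=e^{-\frac12\sum_i\|\theta\|_i^2}\,P_\theta(\mathbf a). \tag{13}$$

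Here $\|\theta\|_i^2=\sum_j\nu_j\theta_j^2$, summed over the end types at agent $i$.

#### Gaussian approximation at one agent

Fix an agent and drop its index. An end of type $j$ adds a fixed vector $y_j$ to $X$, where $X=X_i(\sigma)$ or $X=(X_i(\sigma),X_i(\sigma'))$. We have $|y_j|=O(L^{-1/2})$ and $\sum_j\nu_j=O(L)$.

Each bisection halves each community, so classes with opposite signs have equal sizes. Hence the measure $\sum_j\nu_j\delta_{y_j}$ is symmetric. Let $\Sigma=\sum_j\nu_jy_jy_j^\top$. Decompose $\theta_j=a^\top y_j+\theta_j^\perp$ orthogonally in $L^2(\nu)$, and put $s=\|\theta^\perp\|$. Then $\|\theta\|^2=a^\top\Sigma a+s^2$, and $X$ has mean $\Sigma a$ under $P_\theta$.

By symmetry and Cauchy–Schwarz, the tilted intensities $\nu_j'=\nu_j(1+\theta_j)$ satisfy

$$\sum_j\nu_j'y_jy_j^\top=\Sigma+O\Big(\frac s{\sqrt L}\Big),\qquad\Big|\sum_j\nu_j'y_j^{\otimes3}\Big|+\sum_j\nu_j'|y_j|^4=O\Big(\frac{1+\|\theta\|}L\Big).$$

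Let $H$ be $f$ or $F$, according to the dimension. Compare the compound Poisson generator $\sum_j\nu_j'(H(\cdot+y_j)-H)$ with the generator of Brownian motion with drift $\Sigma a$ and covariance $\Sigma$. By Taylor's theorem, their difference on $H$ is uniformly bounded by a constant times the two error terms above. The two semigroups are commuting contractions, so the same bound holds for their difference at time one:

$$\mathbb E_\theta H(X)=\mathbb EH\big(N(\Sigma a,\Sigma)\big)+O\Big(\frac s{\sqrt L}+\frac{1+\|\theta\|}L\Big). \tag{14}$$

#### The second moment

Fix $\sigma,\sigma'$, and let $\omega_k=\frac1m\sum_{i\in\mathcal I_k}\sigma_i\sigma_i'$. Put $\lambda=mp'/\Delta\in[0,1]$ and $\rho_k=\lambda\omega_k+(1-\lambda)\omega_{3-k}$. At $i\in\mathcal I_k$ we have $\Sigma=\Sigma_\rho$ with $\rho=\sigma_i\sigma_i'\rho_k$. By (14) and Lemma 4, every $\theta$ satisfies

$$e^{-\|\theta\|_i^2/2}\,\mathbb E_\theta F(X)\le e^{-s^2/2}\Big(e^{\bar\Gamma(\rho)}+\frac{Cs}{\sqrt L}\Big)+\frac CL\le e^{\bar\Gamma(\rho)+C'/L}. \tag{15}$$

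The last step uses that $\bar\Gamma$ is bounded and that $-s^2/2+Cs/\sqrt L\le C^2/(2L)$.

Some $N_\tau$ exceeds $n^2$ with probability at most $e^{-n^2}$, which is negligible. There are $e^{O(L^2)}$ other count vectors. For each of them, use (13) with $1+\theta_\tau=\sqrt{N_\tau/\Lambda_\tau}$, and note that $\pi(N_\tau;N_\tau)\ge1/(3n)$. Multiplying (15) over the agents gives

$$\mathbb E\prod_if(X_i(\sigma))f(X_i(\sigma'))\le\exp\Big(4m\gamma_f+m\sum_{k=1}^2\Big[b\omega_k\rho_k-0.015\rho_k^2+\frac{\rho_k^4}{12}\Big]+O(n/L)\Big).$$

The map $\omega\mapsto\rho$ is symmetric and doubly stochastic. Hence $\sum\rho_k^4\le\sum\omega_k^4$. Each of its eigenvalues $z\in[-1,1]$ satisfies $bz-0.015z^2\le b-0.015\le\frac12$. The sum in the exponent is therefore at most $\sum_k(\omega_k^2/2+\omega_k^4/12)$.

The number of pairs $\sigma,\sigma'$ with given overlaps is at most $2^{4m}e^{-m\sum_k\iota(\omega_k)}$, where

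$$\iota(\omega)=\tfrac{1+\omega}2\log(1+\omega)+\tfrac{1-\omega}2\log(1-\omega)\ge\frac{\omega^2}2+\frac{\omega^4}{12}.$$

Summing over the $O(n^2)$ overlaps proves the bound on $\mathbb E\mathcal Z^2$.

#### The first moment

Fix $\sigma$, and let $t$ attain $\gamma_f$. Stationarity gives $t=\mathbb Ef'(g+t)/\mathbb Ef(g+t)>0$. Both ends of an arc have the same $y$, so we may choose $\theta_\tau=ty_\tau$. Then $\|\theta\|_i^2=t^2$ and $s=0$.

Let $Q$ be $P_\theta$ reweighted by $\prod_if(X_i)$ and normalized. The product on the left of (13) is at most $1$. Hence (13) and (14) give

$$\mathbb E\Big[\mathbf 1_{\{\sigma\text{ typical}\}}\prod_if(X_i)\Big]\ge e^{2m\gamma_f-O(n/L)}\,Q\big(\mathcal B\cap\{\sigma\text{ typical}\}\big). \tag{16}$$

Describe an end type relative to its agent: same or other community, same or opposite sign, weight, and tail or head. In this description the profiles are i.i.d. under $Q$. Their law is invariant under exchanging tails and heads, and has bounded density with respect to the law under $P_\theta$.

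Under $P_\theta$, the variables $Y_i^\pm$ are compound Poisson with jumps bounded by $1$, mean $O(\sqrt L)$ and variance $O(L)$. Bernstein's inequality and the density bound give

$$Q\big(|Y_i^\pm|>\tfrac12L^{11/20}\big)\le Ce^{-cL^{1/10}},\qquad\mathbb E_Q(Y_i^+)^2=O(L).$$

For $N\sim\mathrm{Poisson}(\nu)$ we have $\mathbb E[N\phi(N)]=\nu\,\mathbb E\phi(N+1)$. Summing over the end types counted by $Y_i^+$,

$$\mathbb E_QY_i^+=\sum_j\nu_jw_j\Big(1+\frac{tw_j}{\sqrt\Delta}\Big)\frac{\mathbb E_\theta f(X_i+w_j/\sqrt\Delta)}{\mathbb E_\theta f(X_i)}\ge\frac t{\sqrt\Delta}\sum_j\nu_jw_j^2-O(1).$$

Here we used Taylor's theorem, $f'\ge0$ and $\sum_j\nu_jw_j=O(1)$. If $\zeta\ne\delta_0$, the right side is at least $c\sqrt L$.

Split each of the four classes into two halves. For each of the eight halves, record the vector of profile totals, exchanging tails and heads in the second half of each class. Call a half *good* if:

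- all its totals are at most $n^2$;
- at most $n/L$ of its agents have $\max_\pm|Y_i^\pm|>\frac12L^{11/20}$;
- when $\zeta\ne\delta_0$, its sum of $Y_i^+$ is at least $c_0n\sqrt L$.

For small $c_0$, Markov's and Chebyshev's inequalities show that a half is good with probability at least $\frac12$. The eight halves are i.i.d., and a good half has one of $M=e^{O(L^2)}$ possible vectors. By Hölder's inequality, with probability at least $2^{-8}M^{-7}$ all eight are good and record the same vector.

On that event $\sigma$ is typical. Moreover, for each relative type, the tail and head totals are equal and are the same in all four classes. Thus $\mathcal B$ holds, and the probability in (16) is at least $e^{-O(L^2)}$. Summing over the $\binom m{m/2}^2$ bisections completes the proof. ∎

### A.8 Proof of Lemma 5

Let $G'$ have the law of $G$ conditioned on $\mathcal A$. Reveal the pairs $e$ in order. Let $P_e$ be the law of $G_e$, and let $Q_e$ be the law of $G_e'$ given the earlier coordinates of $G'$. Couple them maximally.

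Write $\delta_e$ for their total variation distance and $k_e=\mathrm{KL}(Q_e\|P_e)$. The chain rule gives

$$\mathbb E\sum_ek_e=-\log\Pr(\mathcal A)=O(n/L).$$

We have $\sum_z(\sqrt{Q_e(z)}-\sqrt{P_e(z)})^2\le k_e$. Summing only over states $z$ in which the edge is present, Cauchy–Schwarz gives

$$\delta_e\le\sum_{z\text{ present}}|Q_e(z)-P_e(z)|\le C\sqrt{k_eL/n}+k_e .$$

For a vertex $i$, let $k_i=\sum_{e\ni i}k_e$ and $a_i=\sum_{e\ni i}\delta_e$. Then $a_i\le C\sqrt{Lk_i}+k_i$. Consequently $\mathbb E\sum_ia_i=O(n)$, which is the first assertion.

The inequality $a_i\ge\frac14\eta\sqrt L$ forces $k_i\ge c(\eta)>0$. In expectation, this happens for $O(n/L)$ vertices.

Let $N_i$ be the number of disagreements at $i$. Revealing the pairs one at a time shows that $\mathbb E\exp(N_i-2a_i)\le1$, since a Bernoulli variable with mean $\delta$ has exponential moment at most $\exp(2\delta)$. Hence

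$$\Pr\big(N_i\ge\eta\sqrt L,\ a_i<\tfrac14\eta\sqrt L\big)\le\exp(-\eta\sqrt L/2)=O(1/L).$$

Summing over $i$ proves the second assertion. ∎
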